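# HOW MUCH OF THE OVERPREDICTION IN MARKOWITZ'S OPTIMIZATION CAN A PLUG-IN RULE REMOVE?

Claude

*Autonomous unpublished manuscript*

Bai, Liu, and Wong showed that the traditional plug-in estimate overpredicts Markowitz's optimal return by the factor $\sqrt\gamma$, where $\gamma=1/(1-y)$ and $y\in(0,1)$ is the limiting ratio of dimension to sample size. We determine how far this factor can be reduced when one rule must serve all closed convex constraint sets that contain the cash portfolio. In their model, and provided the optimal return tends to infinity, an explicit plug-in rule asymptotically confines the ratio of estimated to true optimal return to $[1,\omega]$, where
$$\omega=\sqrt\gamma\quad\text{if } y\le 3/4,\qquad \omega=2+\log(\gamma/4)\quad\text{if } y>3/4 .$$
No estimator that is monotone in the constraint set achieves an interval with a smaller ratio of endpoints, even for normal returns with known mean. This covers plug-in rules built on any estimates of the mean and covariance. Among such rules, the traditional one is therefore optimal exactly when $y\le3/4$.

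KEY WORDS: mean-variance optimization, overprediction, portfolio constraints, large random matrix, minimax lower bound.

## 1. INTRODUCTION

The mean-variance (MV) procedure of Markowitz (1952) needs a mean vector and a covariance matrix, and in practice both are estimated. When the number of assets $p$ is comparable to the sample size $n$, the optimizer exploits the estimation error and promises too much. Bai, Liu, and Wong (2009), henceforth BLW, measured this effect in a model where the optimal return is of order $\sqrt n$. They proved that the plug-in return is asymptotically $\sqrt\gamma$ times the true one, and they removed the factor with a bootstrap correction. They attributed the overprediction to the inefficiency of the sample covariance matrix. Two topics were left for further research: additional portfolio constraints, and a comparison with other covariance estimators.

Later work has followed two routes. The first corrects the output of a particular optimization. El Karoui (2010) shows how the correction depends on the number of linear equality constraints, and he also treats inequality constraints. Bodnar et al. (2024) estimate the efficient frontier, and Hong, Li, and Pan (2026) estimate the optimal Sharpe ratio for $p>n$.

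The second route repairs the input, so that one covariance estimate can be passed to an optimizer whatever the constraints are. Examples include shrinkage (Ledoit and Wolf 2004), eigenvalue adjustment (Menchero, Wang, and Orr 2012), and spectral correction (Bai et al. 2016). The same difficulty is studied elsewhere as inversion bias (Hartlap, Simon, and Schneider 2007; Dereziński et al. 2021). There it is treated by rescaling, which moves the bias from the inverse to the matrix itself.

To our knowledge, the limit of the second route has not been determined. For exactly unbiased estimators of a normal covariance matrix, completeness and Jensen's inequality show that the sample covariance has the least inversion bias. The estimators of interest, however, are biased by design. The lower bound of Mourtada (2022) covers general distributions but concerns the sample covariance, and those of Fan, Weng, and Zhou (2019) give rates for estimating a single optimal value.

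In this paper we find the limit exactly, for $0<y<1$. We first construct a covariance estimate whose plug-in return lies asymptotically between $1$ and $\omega$ times the truth. This holds for every nonrandom closed convex constraint set that contains the cash portfolio and whose optimal return diverges. We then prove that $\omega$ cannot be improved by any estimator that never reports a lower return when a constraint is relaxed. The same constant governs the original problem of BLW: a translation-invariant covariance estimate that does not overstate the risk of fixed portfolios must overpredict by nearly $\omega$ in some normal market. Thus, for $y\le3/4$, no better covariance estimator can reduce the factor $\sqrt\gamma$ in the worst case. For $y>3/4$ the factor can be reduced, and the best factor grows only logarithmically in $\gamma$.

Our estimator has the triangular form introduced by James and Stein (1961), with different weights. Its inverse is a weighted sum of inverses of lower-dimensional sample covariances, a device also used by Marzetta, Tucci, and Simon (2011). The prior in our lower bound is a proper substitute for the invariant measure in the Hunt–Stein argument (Kiefer 1957). The main new step is a coupling of two markets that produce the same sample.

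## 2. THEORY

This section states the problem and the random matrix facts that we need. Results quoted from the literature are labeled propositions. Theorems and lemmas are proved in the Appendix.

### 2.1. Optimal Return under Constraints

As in BLW, we observe
$$x_k=\mu+\Sigma^{1/2}\varepsilon_k\in\mathbb R^p,\qquad k=1,\dots,n,\qquad p/n\to y\in(0,1). \tag{2.1}$$
The entries of the $\varepsilon_k$ are iid, with a fixed distribution that has mean zero, variance one, and a finite fourth moment. The vector $\mu$ and the positive definite matrix $\Sigma$ may depend on $n$. The sample mean is $\bar x$, and $S=(n-1)^{-1}\sum_k(x_k-\bar x)(x_k-\bar x)^T$.

We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\|v\|_M^2=v^TMv$. The symbol $\preceq$ is the positive semidefinite order, and "whp" means with probability tending to one.

A *mandate* is a closed convex subset $K$ of the budget set $K^\star=\{c:c^T\mathbf 1\le1\}$ with $0\in K$. Short-sale bans, position limits, leverage limits, and neutrality conditions all define mandates. For a fixed risk level $\sigma_0>0$, put
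$$R(K;\mu,\Sigma)=\max\{c^T\mu:\ c\in K,\ \|c\|_\Sigma\le\sigma_0\}. \tag{2.2}$$
The optimal return is $R(K)=R(K;\mu,\Sigma)$, and the traditional plug-in return is $\hat R_p(K)=R(K;\bar x,S)$.

We call a nonrandom sequence $(\mu,\Sigma,K)$ *regular* if $R(K)\to\infty$. This includes the setting of BLW, who take $K=K^\star$ and assume
$$\frac{\mu^T\Sigma^{-1}\mu}{n}\to a_1,\qquad \frac{\mathbf 1^T\Sigma^{-1}\mathbf 1}{n}\to a_2,\qquad \frac{\mathbf 1^T\Sigma^{-1}\mu}{n}\to a_3\neq0,\qquad a_1a_2>a_3^2. \tag{2.3}$$

PROPOSITION 2.1 (BLW, Theorem 3.2). *Under (2.1) and (2.3), $R(K^\star)$ is of order $\sqrt n$, and $\hat R_p(K^\star)/R(K^\star)\to\sqrt\gamma$ in probability.*

### 2.2. Large-Dimensional Random Matrices

Let $S^\circ=\Sigma^{-1/2}S\Sigma^{-1/2}$. A *standard normal matrix* is one with iid $N(0,1)$ entries.

PROPOSITION 2.2 (Bai and Yin 1993; BLW, Proposition 2.4). *Under (2.1), the extreme eigenvalues of $S^\circ$ tend in probability to $(1\pm\sqrt y)^2$. If $Z$ is a $k\times k'$ standard normal matrix with $k/n\to a$, $k'/n\to b$, and $0<a\le b$, then the extreme singular values of $Z/\sqrt n$ tend in probability to $\sqrt b\pm\sqrt a$.*

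PROPOSITION 2.3 (Eaton 1983, Proposition 8.9). *If $Z$ is a $k\times n$ standard normal matrix, $k\le n$, and $h\ne0$ is independent of $Z$, then $|h|^2/\big(h^T(ZZ^T)^{-1}h\big)$ has the $\chi^2_{n-k+1}$ distribution.*

We need a version of BLW's limit for subspaces of any dimension. For a subspace $V$, put
$$\Psi(V,v;M)=\max\{(c^Tv)^2:\ c\in V,\ \|c\|_M\le1\}.$$
The following lemma is of a standard kind. We include a proof because we need it under four moments.

LEMMA 2.1. *Under (2.1), for every nonrandom sequence of subspaces $V\subset\mathbb R^p$ and vectors $v$,*
$$\Psi(V,v;S)=\frac{1+o_P(1)}{1-\dim V/n}\,\Psi(V,v;\Sigma).$$

## 3. ESTIMATION

We first give a rule that attains the factor $\omega$, and then show that this factor is the best possible.

### 3.1. A Reweighted Plug-In Estimator

Let $S=TT^T$ be the Cholesky factorization, with $T$ lower triangular. Define
$$\hat\Sigma=T\,\mathrm{diag}\big(d(1/n),\dots,d(p/n)\big)\,T^T,\qquad \hat R_d(K)=R(K;\bar x,\hat\Sigma), \tag{3.1}$$
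where $d\equiv1$ if $y\le3/4$, and
$$d(s)=\frac1\omega\min\Big\{\max\Big(2,\frac1{1-s}\Big),\frac\gamma2\Big\}\qquad\text{if }y>3/4. \tag{3.2}$$
If $S$ is singular, which has vanishing probability, set $\hat\Sigma=I$.

LEMMA 3.1. *Under (2.1), for all nonrandom sequences of vectors $c$ and $v$,*
$$\|c\|_{\hat\Sigma}\le(1+o_P(1))\|c\|_\Sigma,\qquad \|v\|_{\hat\Sigma^{-1}}\le(\omega+o_P(1))\|v\|_{\Sigma^{-1}}.$$

By convex duality, these two inequalities control the optimal return under every mandate.

THEOREM 3.1. *Under (2.1), for every regular sequence and every $\epsilon>0$,*
$$P\Big(1-\epsilon\le\frac{\hat R_d(K)}{R(K)}\le\omega+\epsilon\Big)\to1 .$$
*The same holds for $\hat R_p(K)$ with $\sqrt\gamma$ in place of $\omega$.*

Since $\log t<t-1$ for $t>1$, we have $\omega<\sqrt\gamma$ whenever $y>3/4$.

REMARK 3.1. The estimate (3.1) depends on the order of the assets. Averaging over rotations, as in Takemura (1984), removes this dependence. Regard $\hat\Sigma$ as a function of $S$ and put $\bar\Sigma=\int O\,\hat\Sigma(O^TSO)\,O^T\,dO$, where $dO$ is the Haar probability measure on the orthogonal group. Then $\bar\Sigma$ has the eigenvectors of $S$. We show in the Appendix that it also satisfies Lemma 3.1, and hence Theorem 3.1. The factor $\omega$ can therefore be attained by adjusting eigenvalues alone.

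### 3.2. Lower Bounds

An estimator assigns a number $\tilde R(K)$ to each sample and each mandate. We assume that it is jointly measurable in the sample and $K$ when $K$ ranges over linear subspaces. We call it *monotone* if, for every sample,
$$K\subset K'\quad\text{implies}\quad\tilde R(K)\le\tilde R(K').$$
Every rule of the form $\sup_{c\in K}U(c)$, where $U$ depends on the data but not on $K$, is monotone. This includes plug-in rules with arbitrary estimates of $\mu$ and $\Sigma$, their penalized and robust versions, and hence also averages of such values over resamples.

THEOREM 3.2. *Let $1\le w<\omega$. There is a constant $\kappa=\kappa(y,w)$ with the following property. For every monotone estimator $\tilde R$ and every $l>0$, there is a regular sequence with normal returns along which*
$$\limsup_{n\to\infty}P\Big(l\le\frac{\tilde R(K)}{R(K)}\le wl\Big)\le\frac12 .$$
*The sequence can be chosen so that (2.3) holds, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $K$ is a linear subspace, and $\mu$ is a vector specified in advance of $\tilde R$.*

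Theorems 3.1 and 3.2 show that $\omega$ is the smallest attainable ratio of endpoints. For $\hat R_p$, the ratio $\hat R_p(K)/R(K)$ tends to $1$ along regular sequences of lines, by Lemma 2.1 and (A.3) below, and to $\sqrt\gamma$ under Proposition 2.1. Hence $\hat R_p$ is optimal among monotone estimators if and only if $y\le3/4$.

The next theorem concerns the original problem, with the budget constraint alone.

THEOREM 3.3. *Let $\tilde\Sigma$ be a positive definite estimator that is unchanged when a common vector is added to all observations. Suppose that, for some constant $\lambda>0$,*
$$\|c\|_{\tilde\Sigma}\le(\lambda+o_P(1))\|c\|_\Sigma$$
*for every nonrandom sequence $c$ and every sequence of normal markets whose covariance eigenvalues are bounded away from zero and infinity. Then, for every $w<\omega$, there is such a sequence of markets that satisfies (2.3) and*
$$P\big(R(K^\star;\bar x,\tilde\Sigma)\ge (w/\lambda)\,R(K^\star)\big)\to1 .$$

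An estimator of this kind that eliminates overprediction in all these markets must therefore have $\lambda\ge\omega$.

BLW explain overprediction through Jensen's inequality, $E(S^{-1})\succeq(ES)^{-1}$. The following is its sharp form for arbitrary estimators.

THEOREM 3.4. *Let the returns be normal with mean zero. Suppose that a positive definite estimator $\tilde\Sigma$ and constants $b_1,b_2$ satisfy*
$$E\tilde\Sigma\preceq b_1\Sigma,\qquad E\tilde\Sigma^{-1}\preceq b_2\Sigma^{-1}$$
*for all large $n$ and all $\Sigma$. Then $b_1b_2\ge\omega^2$. The estimator $\hat\Sigma$ satisfies both inequalities for any $b_1>1$ and $b_2>\omega^2$.*

All three lower bounds come from one construction.

LEMMA 3.2. *Let $q/n\to y$ and $w<\omega$. There is a constant $\kappa=\kappa(y,w)\ge1$ and, for each large $n$, a joint distribution of a $q\times n$ matrix $X$, positive definite matrices $\Gamma_0,\Gamma_1$, and vectors $c,\nu\in\mathbb R^q$ such that:*

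(a) *given $(\Gamma_0,c)$, the columns of $X$ are iid $N(0,\Gamma_0)$, and given $(\Gamma_1,\nu)$, they are iid $N(0,\Gamma_1)$;*

(b) *$\|c\|^2_{\Gamma_0}$ and $\|\nu\|^2_{\Gamma_1^{-1}}$ have mean one and tend to one in probability;*

(c) *whp, the eigenvalues of $\Gamma_0$ and $\Gamma_1$ lie in $[1/\kappa,\kappa]$, and $c^T\nu\ge w$.*

The same sample thus has two readings. In the first, $c$ is a portfolio of unit risk, chosen before the sample was drawn. In the second, $\nu$ is a mean vector under which no portfolio of unit risk earns more than one. An estimate that respects the first reading must admit $c$, and it then promises at least $w$ in the second.

REMARK 3.2. Monotonicity cannot be dropped from Theorem 3.2. For linear mandates, Lemma 2.1 and (A.3) show that $\sqrt{1-\dim K/n}\,\hat R_p(K)/R(K)\to1$ along regular sequences. This is the type of correction found by BLW and El Karoui (2010). Theorem 3.2 shows that no repair of the optimizer's inputs, made without reference to $K$, can reproduce it.

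## 4. ILLUSTRATION

Table 4.1 evaluates the two limiting factors from their formulas.

TABLE 4.1. Traditional and Optimal Factors

| $y$ | 0.5 | 0.75 | 0.8 | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|---|
| $\sqrt\gamma$ | 1.41 | 2.00 | 2.24 | 3.16 | 4.47 | 10.00 | 31.62 |
| $\omega$ | 1.41 | 2.00 | 2.22 | 2.92 | 3.61 | 5.22 | 7.52 |

The S&P 500 illustration of BLW uses $n=500$ and at most 400 stocks. At that sample size the threshold corresponds to 375 stocks, and at 400 stocks the best limiting factor is less than one percent below the traditional one. Large gains appear only when $p$ is close to $n$.

## 5. CONCLUSION

For monotone estimators and regular sequences of mandates, the smallest worst-case factor is $\sqrt\gamma$ up to $y=3/4$ and $2+\log(\gamma/4)$ beyond it. The upper bound needs only the moment assumptions of BLW. The lower bound already holds for normal returns and linear constraints.

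These are worst-case statements about the estimated optimal return. They leave room for gains under structural assumptions, such as a factor model or a prescribed bound on the condition number. They do not compare the realized performance of the allocations. We have also not determined the best factor for nonmonotone estimators over general convex mandates.

## APPENDIX

Let $\mathcal E$ be the event that the eigenvalues of $S^\circ$ lie in $[(1-\sqrt y)^2/2,\,4]$. It holds whp by Proposition 2.2. We repeatedly use the fact that a limit which holds along every nonrandom sequence of parameters holds uniformly, since one may choose a nearly worst parameter for each $n$.

*Proof of Lemma 2.1.* Let $k=\dim V\ge1$, and let the columns of $Q$ be an orthonormal basis of $\Sigma^{1/2}V$. With $a=Q^T\Sigma^{-1/2}v$, we have
$$\Psi(V,v;\Sigma)=|a|^2,\qquad\Psi(V,v;S)=a^T(Q^TS^\circ Q)^{-1}a.$$
We may assume $|a|=1$. The vectors $z_i=Q^T\varepsilon_i$ have identity covariance. The fourth moment assumption gives $\mathrm{Var}(z_i^TMz_i)=O(\mathrm{tr}M^2)$ for symmetric $M$, and hence $E(u^Tz_i)^4=O(|u|^4)$.

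Fix $t>0$, on which the implied constants may now depend. Put $A=n^{-1}\sum_i z_iz_i^T$ and $G=(A+tI)^{-1}$. Define $G_i$ and $G_{ij}$ by omitting the indicated summands, and set
$$b_i=(1+z_i^TG_iz_i/n)^{-1},\qquad b=(1+E\,\mathrm{tr}G/n)^{-1}.$$
The Sherman–Morrison formula gives $Gz_i=b_iG_iz_i$ and $G_i-G=b_iG_iz_iz_i^TG_i/n$. Thus $E(a^T(G_i-G)a)^2=O(n^{-2})$ and $|\mathrm{tr}(G_i-G)|\le1/t$. By the Efron–Stein inequality, $a^TGa$ and $\mathrm{tr}G/n$ have variance $O(1/n)$. Together with the bound for quadratic forms, this yields $E(b_i-b)^2=O(1/n)$.

Taking expectations in $1=t\,a^TGa+n^{-1}\sum_ib_i(a^Tz_i)(z_i^TG_ia)$ gives
$$1=(t+b)\,E\,a^TGa+O(n^{-1/2}),$$
uniformly in $a$. Summing over an orthonormal basis and dividing by $n$, we obtain
$$b=1-k/n+t(1/b-1)+O(n^{-1/2}).$$
Hence $b\ge1/(2\gamma)$ for large $n$, and
$$a^TGa=\frac1{t+b}+o_P(1),\qquad |t+b-(1-k/n)|\le2\gamma t+o(1).$$

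To account for centering, let $G^c=(A-\bar z\bar z^T+tI)^{-1}$. Then $a^T(G^c-G)a=(a^TG\bar z)(\bar z^TG^ca)$, and the second factor is $O_P(1)$. The first factor equals $(b/n)\sum_ia^TG_iz_i+o_P(1)$. Each summand has a bounded second moment. For $i\ne j$, since the $z_i$ are independent and centered,
$$E[(a^TG_iz_i)(a^TG_jz_j)]=E[a^T(G_i-G_{ij})z_i\cdot a^T(G_j-G_{ij})z_j].$$
The absolute value of the right side is at most $E|(G_i-G_{ij})a|^2=O(1/n)$. Therefore $a^TG\bar z=o_P(1)$.

Finally, $A-\bar z\bar z^T=\frac{n-1}nQ^TS^\circ Q$. On $\mathcal E$, its inverse differs from $G^c$ in norm by at most $t$ times a constant depending only on $y$. Let $n\to\infty$ and then $t\to0$. □

*Proof of Lemma 3.1 and Remark 3.1.* Normalize $\|c\|_\Sigma=\|v\|_{\Sigma^{-1}}=1$. Let $V_k$ be the span of the first $k$ coordinate vectors. Since $T^T$ maps $V_k$ onto itself,
$$\hat r_k:=\min_{b\in V_k}\|c-b\|_S^2=\sum_{j>k}(T^Tc)_j^2,\qquad \hat\psi_k:=\Psi(V_k,v;S)=\sum_{j\le k}(T^{-1}v)_j^2 .$$
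With $d_k=d(k/n)$, summation by parts gives
$$\|c\|^2_{\hat\Sigma}=d_1\hat r_0+\sum_{k=1}^{p-1}(d_{k+1}-d_k)\hat r_k,\qquad \|v\|^2_{\hat\Sigma^{-1}}=\frac{\hat\psi_p}{d_p}+\sum_{k=1}^{p-1}\Big(\frac1{d_k}-\frac1{d_{k+1}}\Big)\hat\psi_k. \tag{A.1}$$
All coefficients are nonnegative, and their sums are bounded.

The population counterparts of $\hat r_k$ and $\hat\psi_k$ are at most one. If $c\in V_k$, then $\hat r_k=0$. Otherwise $1/\hat r_k=\Psi(V_k+\mathbb Rc,v';S)$ for any $v'\perp V_k$ with $c^Tv'=1$. Both $\hat r_k$ and $\hat\psi_k$ are bounded on $\mathcal E$, so Lemma 2.1 implies
$$\max_kE\big[(\hat r_k-1+k/n)_+;\mathcal E\big]\to0,\qquad \max_kE\big[(\hat\psi_k-(1-k/n)^{-1})_+;\mathcal E\big]\to0 .$$

When $\hat r_k$ and $\hat\psi_k$ are replaced by $1-k/n$ and its reciprocal, the right sides of (A.1) converge to
$$I_1=d(0)+\int_0^y(1-s)d'(s)\,ds,\qquad I_2=\frac\gamma{d(y)}-\int_0^y\frac{(1/d)'(s)}{1-s}\,ds .$$
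For $d\equiv1$, these equal $1$ and $\gamma$. The function (3.2) varies only on $[1/2,2y-1]$, and $\int_{1/2}^{2y-1}ds/(1-s)=\log(\gamma/4)$. In that case
$$I_1=\frac{2+\log(\gamma/4)}\omega=1,\qquad I_2=\omega\big(2+\log(\gamma/4)\big)=\omega^2 .$$
Consequently,
$$E\big[(\|c\|^2_{\hat\Sigma}-1)_+;\mathcal E\big]\to0,\qquad E\big[(\|v\|^2_{\hat\Sigma^{-1}}-\omega^2)_+;\mathcal E\big]\to0, \tag{A.2}$$
which proves the lemma.

Replacing $V_k$ by $OV_k$ proves (A.2) for $O\hat\Sigma(O^TSO)O^T$, uniformly in $O$. Both positive parts in (A.2) are convex functions of the matrix, so (A.2) also holds for $\bar\Sigma$. □

*Proof of Theorem 3.1.* On $\mathcal E$ we have $\hat\Sigma\succeq d(0)S$. Also, $E\|\bar x-\mu\|^2_{\Sigma^{-1}}=p/n$. Hence
$$|R(K;\bar x,\hat\Sigma)-R(K;\mu,\hat\Sigma)|\le\sigma_0\|\bar x-\mu\|_{\hat\Sigma^{-1}}=O_P(1), \tag{A.3}$$
and the same holds with $S$ in place of $\hat\Sigma$. As $R(K)\to\infty$, it suffices to bound $R(K;\mu,\hat\Sigma)$.

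Let $c$ attain (2.2), and let $0<\epsilon<1$. Then $(1-\epsilon)c\in K$, and by Lemma 3.1 this portfolio meets the estimated risk constraint whp. This gives the lower bound.

For the upper bound, let $h_K$ be the support function of $K$. It is nonnegative because $0\in K$. The set $K$ meets the interior of the risk ellipsoid, so the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar 1970, Corollary 16.4.1). Thus there is a nonrandom $v$ with
$$R(K)=h_K(\mu-v)+\sigma_0\|v\|_{\Sigma^{-1}} .$$
By the Cauchy–Schwarz inequality and Lemma 3.1,
$$R(K;\mu,\hat\Sigma)\le h_K(\mu-v)+\sigma_0\|v\|_{\hat\Sigma^{-1}}\le(\omega+o_P(1))R(K).$$
Taking $d\equiv1$ throughout proves the statement about $\hat R_p$. □

*Proof of Lemma 3.2.*

**Step 1: Choice of weights.** For an integer $m\ge2$, put
$$\delta=y/m,\qquad s_j=(j-1)\delta,\qquad \rho=1+3\sqrt{\gamma/m}.$$
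For probability vectors $\alpha,\beta\in\mathbb R^m$, define
$$u_j=\alpha_j+\frac\delta{1-s_j}\sum_{i>j}\alpha_i,\qquad v_j=\beta_j+\frac\delta{1-s_j}\sum_{i<j}\beta_i .$$
We claim that $m$ and strictly positive $\alpha,\beta$ can be chosen so that
$$\rho^{-3}\sum_{j=1}^m\sqrt{u_jv_j}>w. \tag{A.4}$$

Let $L=\log\gamma$. Take $C^1$ functions $\varphi,\psi$ on $[0,L]$, with $\varphi$ nonincreasing from $1$ to $0$ and $\psi$ nondecreasing from $0$ to $1$. With $t_j=-\log(1-s_j)$, set
$$\alpha_j=\varphi(t_j)-\varphi(t_{j+1}),\qquad\beta_j=\psi(t_{j+1})-\psi(t_j).$$
Since $\delta/(1-s_j)=(t_{j+1}-t_j)(1+O(1/m))$, the left side of (A.4) tends, as $m\to\infty$, to
$$J=\int_0^L\sqrt{(\varphi-\varphi')(\psi+\psi')}\,dt .$$

If $\gamma\ge4$, let $\psi(t)=4(e^{-t}-e^{-2t})$ for $t\le\log2$ and $\psi(t)=1$ afterward, and let $\varphi(t)=\psi(L-t)$. Then $\psi+\psi'=\max(4e^{-2t},1)$, and
$$J=2\int_0^{\log2}2e^{-t}dt+(L-2\log2)=\omega .$$

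If $\gamma<4$, let $\Phi_*(t)=1-e^{-t}$ on $[0,\log2]$ and $\Phi_*(t)=e^t/4$ on $[\log2,\log4]$. Put $\Phi(t)=\Phi_*(t\log4/L)$. This function rises from $0$ to $1$ on $[0,L]$, and $\Phi'\ge\max(\Phi,1-\Phi)$ because $L<\log4$. Hence $\varphi=e^t(1-\Phi)$ and $\psi=e^{L-t}\Phi$ have the required monotonicity and boundary values, and
$$J=\int_0^Le^{L/2}\Phi'\,dt=\sqrt\gamma=\omega .$$

In both cases (A.4) holds for large $m$, and a small perturbation makes $\alpha$ and $\beta$ strictly positive. From now on $m,\alpha,\beta$ are fixed.

**Step 2: The prior.** Split the $q$ coordinates into $m$ consecutive blocks of sizes $q_j$, with $q_j/n\to\delta$. The subscript $j$ denotes block $j$, and $<j$ denotes all earlier blocks. For $j\ge2$, let $H_j$ be a $q_j\times q_{<j}$ matrix with iid $N(0,\tau_j^2/n)$ entries. Let $Z$ be a $q\times n$ standard normal matrix, with all these matrices independent. Define
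$$X_1=Z_1,\qquad X_j=H_jX_{<j}+Z_j .$$
Equivalently, $BX=Z$, where $B$ is block lower triangular, with identity diagonal blocks and with $-H_j$ to the left of the $j$th one. Given $B$, the columns of $X$ are iid $N(0,\Gamma)$, where $\Gamma=(B^TB)^{-1}$.

Write $B_{<j}$ for the leading principal block of $B$, and put $W_j=X_{<j}X_{<j}^T$. By Proposition 2.2, whp $\|H_j\|\le2\tau_j$ for every $j$. Since $X_{<j}=B_{<j}^{-1}Z_{<j}$, the smallest eigenvalue of $W_j/n$ is whp bounded below by a positive constant depending only on $y$ and $\tau_2,\dots,\tau_{j-1}$. We may therefore choose constants $\tau_2,\dots,\tau_m$ in turn so that, whp,
$$W_j\succeq m^2n\tau_j^{-2}I\qquad(j=2,\dots,m). \tag{A.5}$$
Because $B^{-1}=\sum_{i=0}^{m-1}(I-B)^i$, the eigenvalues of $\Gamma$ lie whp in a fixed interval $[1/\kappa,\kappa]$.

The likelihood is proportional to $\prod_j\exp(-\frac12\|X_j-H_jX_{<j}\|_F^2)$. Given $X$, the rows of all the $H_j$ are therefore independent and normal. The rows of $H_j$ have covariance $P_j$, and $H_j$ has mean $\bar H_j$, where
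$$P_j=(W_j+n\tau_j^{-2}I)^{-1},\qquad \bar H_j=X_jX_{<j}^TP_j .$$
By (A.5) and $1+m^{-2}\le\rho$, whp
$$\rho^{-1}W_j^{-1}\preceq P_j\preceq W_j^{-1}. \tag{A.6}$$
Let $\bar B=E[B\mid X]$. Since $\|P_j\|\le\tau_j^2/n$ and $\|X\|=O_P(\sqrt n)$, both $\|\bar B\|$ and $\|\bar B^{-1}\|$ are $O_P(1)$.

**Step 3: A lower bound on the posterior covariance.** Let $\Lambda=\mathrm{diag}((1-s_j)I_{q_j})$ and $\bar P_j=\bar B_{<j}^{-T}P_j\bar B_{<j}^{-1}$. Then $\|\bar P_j\|=O_P(1/n)$. We show that, whp,
$$\bar P_j\succeq\rho^{-3}n^{-1}\Lambda_{<j}^{-1}. \tag{A.7}$$

Put $M_j=I_n+\tau_j^2X_{<j}^TX_{<j}/n$, and let $\Pi_j$ be the orthogonal projection onto the kernel of $X_{<j}$. Set $M_1=\Pi_1=I_n$. Given $X_{<j}$, the rows of $X_j$ are iid $N(0,M_j)$. Thus $Y_j=X_jM_j^{-1/2}$ is a standard normal matrix independent of $X_{<j}$. By the Woodbury identity, the $j$th block row of $\bar BX$ is
$$X_j(I-X_{<j}^TP_jX_{<j})=X_jM_j^{-1}=Y_j\Pi_j+Y_j(M_j^{-1/2}-\Pi_j).$$
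The matrices $Y_j\Pi_j=X_j\Pi_j$ are successive least squares residuals, so their row spaces are mutually orthogonal. By Proposition 2.2 and (A.5), whp
$$\|Y_j\Pi_j\|\le\sqrt n\big(\sqrt{1-s_j}+m^{-1/2}\big),\qquad\|Y_j\|\le2\sqrt n,\qquad\|M_j^{-1/2}-\Pi_j\|\le1/m .$$
On this event, for every $z\in\mathbb R^q$,
$$\frac{|X^T\bar B^Tz|}{\sqrt n}\le\|z\|_\Lambda+\frac{|z|}{\sqrt m}+\frac2m\sum_j|z_j|\le\|z\|_\Lambda+\frac{3|z|}{\sqrt m}\le\rho\|z\|_\Lambda .$$
Taking leading principal blocks gives $\bar B_{<j}W_j\bar B_{<j}^T\preceq\rho^2n\Lambda_{<j}$. Inverting and using (A.6) proves (A.7).

**Step 4: The portfolio.** Let $g$ be independent of $(B,Z)$, with independent blocks $g_j\sim N(0,(\alpha_j/q_j)I)$. Put $c=B^Tg$, so that $\|c\|_\Gamma^2=|g|^2$.

Given $(X,g)$, the vectors $(H_j-\bar H_j)^Tg_j$ are independent, with laws $N(0,|g_j|^2P_j)$. Pad vectors and matrices with zeros to dimension $q$. Since $\bar B^{-T}$ is block upper triangular,
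$$\bar B^{-T}c=g+\sum_{j\ge2}|g_j|\,\zeta_j,$$
where, given $X$, the $\zeta_j\sim N(0,\bar P_j)$ are independent of each other and of $g$. Define
$$C=\mathrm{diag}\big((\alpha_j/q_j)I_{q_j}\big)+\sum_{j\ge2}\alpha_j\bar P_j,\qquad \xi=C^{-1/2}\Big(g+\sum_{j\ge2}\sqrt{\alpha_j}\,\zeta_j\Big).$$
The matrix $C$ is a function of $X$, and $\xi$ is $N(0,I_q)$ and independent of $X$. As $|g_j|^2\to\alpha_j$ in probability and $|\zeta_j|=O_P(1)$,
$$|\bar B^{-T}c-C^{1/2}\xi|=o_P(1). \tag{A.8}$$
Moreover, $\mathrm{tr}\,C=O_P(1)$. By (A.7) and $q_j/n\to\delta$, whp
$$C\succeq\rho^{-4}\,\mathrm{diag}\big((u_j/q_j)I_{q_j}\big). \tag{A.9}$$

**Step 5: The mean vector.** Let $h$ be independent of $(B,Z)$, with independent blocks $h_j\sim N(0,(\beta_j/q_j)I)$. Put $\nu=B^{-1}h$, so that $\|\nu\|^2_{\Gamma^{-1}}=|h|^2$. We have
$$(\bar B\nu)_j=h_j+(H_j-\bar H_j)\nu_{<j},$$
where the second term is absent for $j=1$. Given $X$ and $(H_i,h_i)_{i<j}$, this vector is $N(0,r_j^2I)$ with
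$$r_j^2=\beta_j/q_j+\nu_{<j}^TP_j\nu_{<j}.$$
Hence the blocks $\xi'_j=(\bar B\nu)_j/r_j$ form an $N(0,I_q)$ vector $\xi'$ that is independent of $X$.

By Proposition 2.3,
$$q_j\,\nu_{<j}^TW_j^{-1}\nu_{<j}=q_j\,h_{<j}^T(Z_{<j}Z_{<j}^T)^{-1}h_{<j}\to\frac\delta{1-s_j}\sum_{i<j}\beta_i$$
in probability. With (A.6), this shows that whp
$$\rho^{-2}v_j\le q_jr_j^2\le2v_j. \tag{A.10}$$

**Step 6: The coupling.** The pairs $(X,\xi)$ and $(X,\xi')$ have the same law. Draw one pair from this law. Then draw $(B_0,g)$ from its conditional law given that pair in Step 4, and $(B_1,h)$ from its conditional law given that pair in Step 5. Each construction keeps its own joint distribution, the two share $X$, and $\xi=\xi'$.

Set $\Gamma_i=(B_i^TB_i)^{-1}$, $c=B_0^Tg$, and $\nu=B_1^{-1}h$. Parts (a) and (b) and the eigenvalue bounds in (c) follow. The matrix $\bar B$ depends only on $X$, so it is common to both constructions. By (A.8) and $|\bar B\nu|=O_P(1)$,
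$$c^T\nu=(\bar B^{-T}c)^T(\bar B\nu)=\sum_jr_j\,\xi_j^T(C^{1/2}\xi)_j+o_P(1).$$
Given $X$, the quadratic form $\xi_j^T(C^{1/2}\xi)_j$ has mean $\mathrm{tr}\big((C^{1/2})_{jj}\big)$ and variance at most $2\,\mathrm{tr}\,C=O_P(1)$. The matrix square root is monotone, so by (A.9) the mean is whp at least $\rho^{-2}\sqrt{q_ju_j}$. Using both sides of (A.10), we obtain
$$c^T\nu\ge\rho^{-3}\sum_j\sqrt{u_jv_j}-o_P(1).$$
Now (A.4) completes the proof. □

For the remaining proofs, we embed this construction in $\mathbb R^p$. Given $w<\omega$, choose $w'$ with $\max(w,1)<w'<\omega$, and apply Lemma 3.2 with $w'$ and $q=p-2$. Use orthonormal coordinates on $\mathbb R^p=\mathbb R\times\mathbb R\times\mathbb R^q$ in which $\mathbf 1=(\sqrt p,0,0)$. Put
$$\Sigma_i=\mathrm{diag}(1,1,\Gamma_i),\qquad i=0,1 .$$
Let $e_k$ be the $k$th column of $X$, preceded by two new independent $N(0,1)$ coordinates. The $e_k$ are iid $N(0,\Sigma_0)$ given $(\Gamma_0,c)$, and iid $N(0,\Sigma_1)$ given $(\Gamma_1,\nu)$.

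*Proof of Theorem 3.2.* Let $\mu=\sqrt n\,(1,1,0)$ and $x_k=\mu+e_k$. For any covariance of the form $\mathrm{diag}(1,1,\Gamma)$, condition (2.3) holds with $(a_1,a_2,a_3)=(2,y,\sqrt y)$.

Let $N=\frac18\log n$, and let $\log\theta_0$ be uniform on $[N,2N)$, independently of everything above. Define $\log\theta_1\in[N,2N)$ as $\log\theta_0+\log\max(c^T\nu,1)$, reduced modulo $N$. Then $\theta_1$ has the same law as $\theta_0$, and it too is independent of $(\Gamma_0,\Gamma_1,c,\nu,e_1,\dots,e_n)$. By parts (b) and (c) of Lemma 3.2, whp $1\le c^T\nu\le2\kappa$. Since $N\to\infty$, we have $\theta_1=\theta_0\,c^T\nu$ whp.

Consider the linear mandates
$$K_0=\{(0,t,t\theta_0c):t\in\mathbb R\},\qquad K_1=\{(0,t,b):\nu^Tb=t\theta_1\}.$$
Whp, $K_0\subset K_1$. For each $i$, given $(\Sigma_i,K_i)$, the observations are iid $N(\mu,\Sigma_i)$. The optimal returns $R_i=R(K_i;\mu,\Sigma_i)$ are
$$R_0=\frac{\sigma_0\sqrt n}{\sqrt{1+\theta_0^2\|c\|^2_{\Gamma_0}}},\qquad R_1=\frac{\sigma_0\sqrt n}{\sqrt{1+\theta_1^2/\|\nu\|^2_{\Gamma_1^{-1}}}} .$$
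As $n^{1/8}\le\theta_i\le n^{1/4}$, whp both exceed $n^{1/5}$, and
$$R_0/R_1=(1+o_P(1))\,c^T\nu>w\quad\text{whp}.$$

Let $A_i$ be the event $lR_i\le\tilde R(K_i)\le wlR_i$. If $A_0$ and $A_1$ both occur and $K_0\subset K_1$, then
$$lR_0\le\tilde R(K_0)\le\tilde R(K_1)\le wlR_1 .$$
Thus $P(A_0\cap A_1)\to0$, and $P(A_0)+P(A_1)\le1+o(1)$.

Let $\mathcal P_n$ be the set of pairs $(\Sigma,K)$ such that $\Sigma=\mathrm{diag}(1,1,\Gamma)$ has eigenvalues in $[1/\kappa,\kappa]$, $K$ is a subspace orthogonal to $\mathbf 1$, and $R(K)\ge n^{1/5}$. Each $(\Sigma_i,K_i)$ belongs to $\mathcal P_n$ whp. It follows that
$$\inf_{\mathcal P_n}P\big(l\le\tilde R(K)/R(K)\le wl\big)\le\tfrac12+o(1).$$
Choosing a pair within $1/n$ of the infimum for each $n$ gives the required sequence. □

*Proof of Theorem 3.3.* Let $\mu=\sqrt n\,(1,0,\nu)$, $x_k=\mu+e_k$, and $c'=(0,0,c)$. By translation invariance, $\tilde\Sigma$ can be computed from the $e_k$. Conditioning on $(\Gamma_0,c)$ and applying the hypothesis uniformly gives $\|c'\|_{\tilde\Sigma}\le\lambda+o_P(1)$. Every multiple of $c'$ lies in $K^\star$, and $c'^T\bar x=\sqrt n\,c^T\nu+O_P(1)$. Hence
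$$R(K^\star;\bar x,\tilde\Sigma)\ge\sigma_0\sqrt n\,\big(w'/\lambda-o_P(1)\big).$$

Given $(\Gamma_1,\nu)$, the observations are iid $N(\mu,\Sigma_1)$. The first coordinate of a portfolio in $K^\star$ is at most $p^{-1/2}$, so
$$R(K^\star;\mu,\Sigma_1)\le\sqrt{n/p}+\sigma_0\sqrt n\,\|\nu\|_{\Gamma_1^{-1}}=\sigma_0\sqrt n\,(1+o_P(1)).$$
The asserted inequality therefore holds whp. Its conditional probability given $(\Gamma_1,\nu)$ then tends to one in probability. We may choose nonrandom values of $(\Gamma_1,\nu)$ along which this conditional probability tends to one, $\|\nu\|_{\Gamma_1^{-1}}\to1$, and the eigenvalues of $\Gamma_1$ lie in $[1/\kappa,\kappa]$. These markets satisfy (2.3) with $(a_1,a_2,a_3)=(2,y,\sqrt y)$. □

*Proof of Theorem 3.4.* Compute $\tilde\Sigma$ from the $e_k$, and put $c'=(0,0,c)$ and $\nu'=(0,0,\nu)$. Parts (a) and (b) of Lemma 3.2 give $E\|c'\|^2_{\tilde\Sigma}\le b_1$ and $E\|\nu'\|^2_{\tilde\Sigma^{-1}}\le b_2$. By the Cauchy–Schwarz inequality,
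$$w'-o(1)\le E|c^T\nu|\le E\big[\|c'\|_{\tilde\Sigma}\,\|\nu'\|_{\tilde\Sigma^{-1}}\big]\le\sqrt{b_1b_2}.$$
Letting $w'\uparrow\omega$ proves the lower bound.

For the last assertion, use the notation and normalization of the proof of Lemma 3.1. For normal returns, $(n-1)S$ is Wishart with $n-1$ degrees of freedom, so Proposition 2.3 gives
$$E\hat r_k\le\frac{n-k-1}{n-1},\qquad E\hat\psi_k\le\frac{n-1}{n-k-2}.$$
Substitution in (A.1) yields $E\|c\|^2_{\hat\Sigma}\le1+o(1)$ and $E\|v\|^2_{\hat\Sigma^{-1}}\le\omega^2+o(1)$, uniformly in $c$, $v$, and $\Sigma$. □
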